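# On the number of cycles in commutators with a permutation of arbitrary cycle type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic distribution of the number of cycles of $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$, where $\sigma$ is uniform in $\mathfrak S_M$ and the cycle type of $\tau$ is arbitrary. This number is asymptotically normal if and only if an explicit parameter $m(\tau)$ tends to infinity, and its centering and scaling are then read from a single polynomial. When $m(\tau)$ stays bounded, we identify all subsequential limits. When $\tau$ has no fixed point, we also show that the number of cycles is within a universal Wasserstein distance of a sum of independent Bernoulli variables. This sum interpolates between the exact laws known for one long cycle and for a product of transpositions.

## 1. Random permutations

### 1.1 General introduction

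Write $\mathscr C(\pi)$ for the number of cycles of a permutation $\pi$. Throughout, $B_k\sim\mathrm{Ber}(1/k)$ and $B'_k\sim\mathrm{Ber}(1/(2k-1))$ are independent. A uniform element of $\mathfrak S_M$ has $B_1+\dots+B_M$ cycles in distribution, so its number of cycles is asymptotically normal with mean and variance $\log M$. We look for counterparts of these two classical facts for
$$X:=\mathscr C([\sigma,\tau]),$$
where $\sigma\in\mathfrak S_M$ is uniform and $\tau\in\mathfrak S_M$ is deterministic. Dubach [7] computed the law of $X$ for three families of cycle types. One consists of two cycles of equal length, and the other two are as follows.

**Theorem A** ([7]; for the first part see also [18, 16]). *If $\tau$ is an $M$-cycle, then $X$ is distributed as the number of cycles of a uniform odd element of $\mathfrak S_{M+1}$. If $\tau$ is a product of $M/2$ disjoint transpositions, then $X\overset{d}{=}2\sum_{k\le M/2}B'_k$.*

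The asymptotic behavior of $X$ for other $\tau$ is raised as a question in [7], with the suggestion that $X$ resembles the number of cycles of a uniform even permutation when $\tau$ has few fixed points.

Since $[\sigma,\tau]$ is the product of $\tau^{-1}$ and a uniform conjugate of $\tau$, the question concerns products of conjugacy classes. Further exact formulas are known when one class has one or two cycles [16, 1, 8]. Teyssier and Thévenin [17] proved that a class with $o(\sqrt M)$ cycles mixes in two steps, which determines the asymptotics of $X$ in that range; see also [9], and [13] for short cycles. When one class consists of fixed-point-free involutions, Chmutov and Pittel [6] and Budzinski, Curien and Petri [4] found the asymptotic law of the number of cycles, provided the other class has few cycles of length 1 and 2. For any two classes without fixed points, Campion Loth and Rattan [5] showed that the mean number of cycles lies between $\sum_{k\le M}1/k-3$ and $\sum_{k\le M}1/k+1$.

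We treat all cycle types. Our results are approximations and limit theorems, rather than closed formulas. An exact description as a constant plus twice a sum of independent Bernoulli variables is impossible in general: for the type $(3,3,2)$, the generating function has zeros off the imaginary axis [16].

The rest of this section contains the statements and some elementary facts. The proofs are in Section 2.

### 1.2 Results

Let $\mathrm{fix}(\pi)$ be the number of fixed points of $\pi$, and let $\mathrm{ex}(\pi)=\sum(d-2)^+$, summed over the cycle lengths $d$ of $\pi$. The first result is not asymptotic, and it allows two different classes.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $\alpha,\beta\in\mathfrak S_M$, set*
$$L=\frac{M}{1+\mathrm{ex}(\alpha)+\mathrm{ex}(\beta)},\qquad S=\sum_{L<k\le M}B_k+2\sum_{k\le L/2}B'_k .$$
*Then $S$ can be coupled with a uniform $\sigma\in\mathfrak S_M$ so that*
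$$\mathbb E\,\big|\mathscr C(\sigma\alpha\sigma^{-1}\beta)-S\big|\le C\,\big(1+\mathrm{fix}(\alpha)+\mathrm{fix}(\beta)\big).$$

Taking $(\alpha,\beta)=(\tau,\tau^{-1})$ extends Theorem A, up to a bounded error, to every $\tau$ without fixed points. Note that
$$\mathbb E S=\log M+O(1),\qquad \operatorname{Var}S=\log (ML)+O(1).\tag{1.1}$$

Now let $\tau$ be arbitrary, with cycle lengths $d_1\ge\dots\ge d_K$, and define
$$\Lambda(s)=2\sum_{i=1}^K s^{d_i}-Ms^2 .$$
On $[0,1]$ the derivative $\Lambda'$ is convex, with $\Lambda'(0)=2\,\mathrm{fix}(\tau)$ and $\Lambda'(1)=0$. Its smallest zero $\xi\in[0,1]$ therefore maximizes $\Lambda$ on $[0,1]$. Set
$$x=\Lambda(\xi)-\Lambda(1),\qquad y_*=\max\{y\in[0,1]:\ y\Lambda'(1-y)\le1\},\qquad m=My_*^2,$$
$$\mu=\Lambda(\xi)+\log m,\qquad v=\Lambda(\xi)-\Lambda(\xi^2)+\log\frac{m^2}{1+x}.$$
All limits below are taken along a sequence of permutations $\tau$ with $M\to\infty$. The following is our main result.

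**Theorem 2.** *Consider any such sequence.*

1. *If $m\to\infty$, then $v\to\infty$ and $(X-\mu)/\sqrt v$ converges in law to $\mathcal N(0,1)$.*
2. *If $m$ is bounded, then $X-(2K-M)$ is tight.*

*Consequently, some affine normalization of $X$ converges to $\mathcal N(0,1)$ if and only if $m\to\infty$.*

To describe the remaining limits, recall that a ribbon graph is a multigraph with a cyclic order on the half-edges at each vertex. Let $\delta(G)$ be the cycle rank of $G$ minus its genus, summed over components. Adding an edge never decreases $\delta$.

Given $\theta\in[0,1)$ and a square-summable sequence $c_1\ge c_2\ge\dots\ge0$, let $\Gamma$ have one black and one white vertex of each index $i\ge1$. Its edge multiplicities are independent Poisson variables, with means
$$\frac{c_ic_k}{1-\theta^2},\qquad \frac{\theta c_ic_k}{1-\theta^2},\qquad \frac{\theta c_i^2}{2(1-\theta^2)}$$
for, respectively, two vertices of indices $i,k$ and different colors, two distinct vertices of the same color, and loops. Half-edges are ordered by independent uniform angles. Define $\delta(\Gamma)$ as the increasing limit of $\delta$ on the subgraphs induced by the first $n$ indices.

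**Theorem 3.** *Let $\nu=\frac1M\sum_i d_i(d_i-1)$. If $\nu\to\infty$, then $m\to\infty$. Suppose instead that $d_i/\sqrt M\to c_i$ for every $i$, and that $\nu\to\theta+\sum_ic_i^2<\infty$. If $\theta\ge1$, then $m\to\infty$. If $\theta<1$, then $m$ is bounded, $\delta(\Gamma)$ is almost surely finite, and*
$$X-(2K-M)\ \xrightarrow{\ d\ }\ 2P+2\delta(\Gamma),$$
*where $P$ is independent of $\Gamma$ and Poisson with mean $-\frac12\log(1-\theta^2)$.*

Every sequence has a subsequence of one of these kinds, so the classification is complete. If $d_1=o(\sqrt M)$, then $\delta(\Gamma)=0$, and there is a transition from Poisson to Gaussian fluctuations at $\nu=1$.

For example, let a fixed proportion $a$ of the points lie in 3-cycles of $\tau$, the others being fixed. For $a<1/2$, the limit in Theorem 3 is $2P$ with $\theta=2a$. For $a=1/2$, Theorem 2 applies with $\mu=\frac M3+\frac13\log M$ and $v=\frac23\log M$. For $1/2<a<1$, it applies with $\xi=(1-a)/a$, and $v$ is of order $M$.

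We can also say exactly when the comparison suggested in [7] holds at the level of the central limit theorem.

**Corollary 4.** *The variable $(X-\log M)/\sqrt{\log M}$ converges in law to $\mathcal N(0,1)$ if and only if*
$$\mathrm{ex}(\tau)=M^{1-o(1)}\qquad\text{and}\qquad \mathrm{fix}(\tau)^2=o\big(\mathrm{ex}(\tau)\sqrt{\log M}\big).$$

### 1.3 First elementary facts

Unless stated otherwise, $C$ and $c$ denote positive absolute constants. We write $O_P(1)$ for a tight sequence, and $F_k^+(t)=t(t+1)\cdots(t+k-1)$ for the rising factorial.

Put $\rho=1-\xi$. For $y\in[0,1]$, let $D_i(y)$ be binomial with parameters $d_i,y$, and define
$$\phi(y)=\Lambda(1-y)-\Lambda(1),\qquad \bar\ell(y)=y\Lambda'(1-y),$$
$$r(y)=\sum_i\mathbb E(D_i(y)-2)^+,\qquad \bar H(y)=\sum_i\mathbb E[D_i(y);D_i(y)\ge2],\qquad \Theta=1+r+\bar\ell^{\,+}.$$
Expanding the expectations gives the first two identities below. They imply $(\phi/y^2)'=-2r/y^3$, which gives the third:
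$$\bar\ell=2My^2-2\bar H=2r-2\phi,\qquad \phi(y)=y^2\Big(\phi(1)+2\int_y^1\frac{r(z)}{z^3}\,dz\Big).\tag{1.2}$$

**Fact 5.** *We have $r\le yr'\le3r$ and $0\le y^2r''\le6r$. For $0<y\le z\le1$ and $u=z/y$,*
$$u\,r(y)\le r(z)\le u^3r(y),\qquad u\bar H(y)\le\bar H(z)\le u^2\bar H(y),\tag{1.3}$$
$$2(u-1)r(y)\le\bar\ell(z)-u^2\bar\ell(y)\le6u^2(u-1)r(y),\qquad\Theta(z)\le7u^3\Theta(y).\tag{1.4}$$
*Moreover, $r(\rho)=x$, $r\le x+\bar\ell/2$ and $\rho\le y_*$. We have $0\le\bar\ell(y_*)\le1$, with $\bar\ell(y_*)=1$ unless $y_*=1$. Finally,*
$$m\ge\max(x,1/2),\qquad 0\le\Lambda(\xi)-\Lambda(\xi^2)\le Cx.\tag{1.5}$$

*Proof.* For a binomial variable $D$, one has $y\frac d{dy}\mathbb Eg(D)=\mathbb E[D(g(D)-g(D-1))]$. Hence
$$yr'=\sum_i\mathbb E[D_i;D_i\ge3],\qquad y^2r''=6\sum_i\mathbb P(D_i=3),\qquad \bar H\le y\bar H'\le2\bar H.$$
This proves the first assertions and (1.3). By (1.2), $(\bar\ell/y^2)'=2r'/y^2$, and integration gives (1.4).

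The assertions about $\rho$ and $y_*$ follow from (1.2), since $\phi\le\phi(\rho)=x$ and $\bar\ell(\rho)=0$. Next, $x=r(\rho)\le\bar H(\rho)=M\rho^2\le m$, while $\bar\ell(y_*)\le2m$ gives $m\ge1/2$. Lastly, $\Lambda(\xi)-\Lambda(\xi^2)=\int_\rho^{\rho(2-\rho)}\bar\ell(z)\,dz/z$, to which (1.4) applies. ∎

In particular, $v\ge\log(m^2/(1+m))$, so $v\to\infty$ when $m\to\infty$.

## 2. Random gluings

We use the polygon gluings that underlie the genus expansion in [7], and we reveal them one pair of sides at a time, as in [4, 5].

A *configuration* is a permutation $\omega$ of $j$ black ($\bullet$) and $j$ white ($\circ$) letters. Its cycles are called *polygons* and are written as cyclic words. Let $\varepsilon$ be a uniform matching of the black letters with the white ones, viewed as an involution.

Suppose that $\omega$ acts as $\alpha$ on the black letters and as $\beta$ on the white ones, and that $\varepsilon$ is given by $\sigma$. Then $\varepsilon\omega$ exchanges the colors, and its square acts on the white letters as $\sigma\alpha\sigma^{-1}\beta$. Thus
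$$\mathscr C(\varepsilon\omega)=\mathscr C(\sigma\alpha\sigma^{-1}\beta).$$
This is also the number of faces of the ribbon graph whose vertices are the polygons and whose edges are the matched pairs.

**Lemma 6.** *Suppose that $\varepsilon$ matches $h$ with $h'$. Remove this pair from $\varepsilon$, and modify $\omega$ by the applicable rule*
$$(hU)(h'V)\to(UV)\qquad\text{or}\qquad(hUh'V)\to(U)(V),$$
*discarding empty words. Then $\mathscr C(\varepsilon\omega)$ decreases by the number of discarded words.*

*Proof.* Write $\varepsilon\omega=\varepsilon'\cdot(h\,h')\omega$, where $\varepsilon'$ fixes $h$ and $h'$. Deleting a fixed point of $\varepsilon'$ from the second factor deletes it from its cycle in the product. This removes a cycle exactly when the letter is also fixed by the second factor. Apply this to $h$ and then to $h'$. ∎

We call this operation a *gluing*, and we say that it *closes* one cycle for each discarded word. We may choose $h$ according to the past. Its partner is then uniform among the remaining letters of the other color, and the rest of the matching stays uniform.

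### 2.1 Proof of Theorem 1: few fixed points

We first study the closed chains formed by 2-gons.

**Lemma 7.** *Among $j$ black and $j$ white letters, let $s\ge1$ be called special, and let the others be grouped into monochromatic 2-gons. Call a closed chain of these 2-gons a necklace, and let $J$ be the number of matched pairs in necklaces. Then*
$$\frac{j-s}{s+1}\le\mathbb EJ\le\frac j{s+1},\qquad \mathbb P(J+1\le t)\le C\sqrt{ts/j}\quad(t>0).$$
*Given $J$, the number of cycles contributed by the necklaces has the law of $2\sum_{k\le J/2}B'_k$.*

*Proof.* The special letters are joined in pairs by $\kappa=s/2$ chains of 2-gons. Condition on this pairing. A chain whose ends have the same color contains one more 2-gon of the other color than of that color. Apart from these extra 2-gons, there are $a$ 2-gons of each color, where $j-s\le2a\le j$.

Let $n_\bullet,n_\circ$ be the total numbers of 2-gons of each color. The number of matchings with $J=2k$ is
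$$\binom{n_\bullet}k\binom{n_\circ}k(2k)!\cdot\binom{a-k+\kappa-1}{\kappa-1}(n_\bullet-k)!\,(n_\circ-k)!\,2^{n_\bullet+n_\circ-2k}.$$
Indeed, one chooses and matches the 2-gons of the necklaces, chooses the lengths of the chains, and then orders and orients the other 2-gons. So $J/2$ has the beta-binomial law
$$\mathbb P(J=2k)=\frac{F_k^+(1/2)}{k!}\,\frac{F^+_{a-k}(\kappa)}{(a-k)!}\,\frac{a!}{F_a^+(\kappa+1/2)},$$
and $\mathbb EJ=2a/(s+1)$. Since $F_i^+(\kappa)/i!$ is nondecreasing in $i$,
$$\mathbb P(J=2k)\le\frac1{\sqrt{k+1}}\,\frac{F_a^+(\kappa)}{F_a^+(\kappa+1/2)}\le\frac1{\sqrt{k+1}}\sqrt{\frac\kappa{\kappa+a}}\le\sqrt{\frac{s}{(k+1)j}} .$$
Summing gives the tail bound. Given the 2-gons that lie in necklaces, their matching is uniform, so the last assertion is Theorem A. ∎

*Proof of Theorem 1.* **Reductions.** We may assume $M\ge2$. Multiplying $L$ by $t>0$ changes $S$ by $O(1+|\log t|)$ in $L^1$. A fixed point of $\alpha$ or $\beta$ can be merged with another cycle by one transposition. This changes both $\mathscr C(\sigma\alpha\sigma^{-1}\beta)$ and $\mathrm{ex}(\alpha)+\mathrm{ex}(\beta)$ by at most 1. We may therefore assume that there are no fixed points.

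Call a polygon *large* if it has at least three letters. If there is none, Theorem A applies. Otherwise, let $s$ be the number of letters in large polygons. It is comparable to $1+\mathrm{ex}(\alpha)+\mathrm{ex}(\beta)$, so we may take $L=M/s\ge1/2$. Declare these letters special. Lemma 7 gives
$$\mathbb E(J+1)\le3L,\qquad\mathbb E\,\Big|\log\frac{J+1}L\Big|\le C.\tag{2.1}$$

**The exploration.** We keep all large polygons monochromatic, except at most one of the form $(\bullet^a\circ^b)$. This shape is taken from [5]. The choice of the active letter below is designed to produce independent Bernoulli variables.

If there is a mixed large polygon, the active letter $h$ is the last letter of one of its blocks of length at least 2. If both blocks qualify, we use the color opposite to that of the previous active letter. If all large polygons are monochromatic, we take $h$ in any of them and call the step *idle*. We stop when no large polygon remains.

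Steps are indexed by the number $j$ of pairs still to be revealed. Let $J_0\ge1$ be this number when we stop. Necklaces are never touched, so $J\le J_0$.

Up to exchanging the colors, the active polygon is $(h\circ^b\bullet^{a-1})$ with $a\ge2$, and $b=0$ exactly at idle steps. If the partner lies in this polygon, the gluing produces
$$(\circ^i)\quad\text{and}\quad(\circ^{b-1-i}\bullet^{a-1})\qquad\text{for some }0\le i<b.\tag{2.2}$$
Otherwise the partner lies in a white polygon or in a polygon $(\bullet\circ)$, and merging preserves the required shape. A cycle closes only in (2.2) with $i=0$. Thus an idle step closes nothing, and **any other step closes one cycle with conditional probability exactly $1/j$, and none otherwise**.

Call a polygon of size 1 or 2 created by a gluing a *scrap*. Let $Y_j$ be the sum of $3-\text{size}$ over the scraps present before step $j$, with $Y_j=Y_{J_0}$ for $j<J_0$. There are three kinds of steps.

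- An *absorption* has its partner in a scrap. It decreases $Y$ by at least 1.
- An *accident* is a step (2.2) with $i\le2$ or $b-1-i\le1$. It has conditional probability at most $5/j$, and increases $Y$ by at most 4.
- Any other step is *regular*. It does not change the scraps, and it leaves a mixed large polygon. If it is not idle, the block of the partner's color in that polygon has length at least 2, so the next active letter has the opposite color.

**Scraps are few.** We claim that, on $\{j>J_0\}$,
$$\mathbb E\big[Y_{j-3}^2\mid\text{past}\big]\le\Big(1-\frac1{32j}\Big)Y_j^2+\frac Cj.\tag{2.3}$$
For $j<12$ this is trivial, because $Y$ is then bounded. For $j\ge12$, consider the next three steps. Let $\mathcal A$ be the event that one of them is not regular and that the first such step is an absorption. Let $\mathcal B$ be the event that one of them is an accident.

Some color is carried by at least $Y_j/4$ letters of scraps. If the first two steps are regular, the last two use opposite colors, so one of the three steps seeks a partner of that color. Each step before it avoids an accident with conditional probability at least $1/2$, and is then either regular or an absorption. Hence $\mathbb P(\mathcal A)\ge Y_j/(16j)$, while $\mathbb P(\mathcal B)\le18/j$. Since $Y_{j-3}\le Y_j-\mathbf 1_{\mathcal A}+12\cdot\mathbf 1_{\mathcal B}$, we have
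$$Y_{j-3}^2\le Y_j^2-Y_j\mathbf 1_{\mathcal A}+(24Y_j+144)\mathbf 1_{\mathcal B},$$
and (2.3) follows.

Starting from $Y_M=0$, induction gives $\mathbb E[Y_j^2;j>J_0]\le C$ for $j\equiv M\pmod 3$, and hence for all $j$. An idle step is either the first step or follows a step that is not regular. Therefore
$$\mathbb E\sum_{j\text{ idle}}\frac1j\le1+\sum_{j\ge2}\frac{\mathbb E[5+2Y_j;\,j>J_0]}{j(j-1)}\le C.\tag{2.4}$$

**The stopping time.** Put $Z=1+Y_{J_0}$. Let $\eta=1/384$ and $g(j)=\min(1,L/j)^\eta$ for $j\ge1$, with $g(j)=g(1)$ for $j<1$. Then $g(j-3)\le(1+\frac1{32j})g(j)$ for $j\ge2$. Multiply (2.3) by $g(j-3)$ and sum over $j\equiv M\pmod3$ up to the stopping time. Since $J_0\ge(J+1)/2$, (2.1) gives
$$\mathbb E[g(J_0)Z^2]\le C+C\,\mathbb E\sum_{j>J_0}\frac{g(j)}j\le C+C\,\mathbb E\log^+\frac L{J_0}\le C.$$
Now apply Lemma 7 to the final configuration, declaring special the at most $2Y_{J_0}$ letters of scraps. The necklaces are the same as before, so $\mathbb E[J+1\mid\text{past}]\ge J_0/(2Z)$. Thus $\mathbb E[J_0/(LZ)]\le C$.

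If $J_0\le LZ^2$, then $Z\le g(J_0)Z^2$. Otherwise $Z\le J_0/(LZ)$. Combining the two bounds gives $\mathbb EZ\le C$. Using also $\log^+(J_0/L)\le J_0/(LZ)+\log Z$, we obtain
$$\mathbb EY_{J_0}\le C,\qquad\mathbb E\,|\log(J_0/L)|\le C.\tag{2.5}$$

**The coupling.** At a step $j>J_0$ that is not idle, let $B_j$ be the number of cycles closed. For all other $j$, sample $B_j$ afresh. The $B_j$ are then independent and have the required laws.

In the final configuration, $\omega$ and $\varepsilon$ are both involutions, so each connected component contributes at most two cycles. Every component other than a necklace contains a scrap. By Lemma 7, the contribution of the necklaces can be written as $2\sum_{k\le J/2}B'_k$, with $(B'_k)$ independent of $(B_j)$ and $J$. Therefore
$$\Big|\mathscr C(\varepsilon\omega)-\sum_{J_0<j\le M}B_j-2\sum_{k\le J/2}B'_k\Big|\le\sum_{j\text{ idle}}B_j+2Y_{J_0}.$$
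The events $\{j>J_0\}$ and $\{j\text{ idle}\}$ are decided before $B_j$ is drawn. So the right side has bounded expectation, by (2.4) and (2.5). Replacing both $J_0$ and $J$ by $L$ costs at most
$$C\Big(1+\mathbb E\Big|\log\frac{J_0}L\Big|+\mathbb E\Big|\log\frac{J+1}L\Big|\Big)\le C$$
in $L^1$, which proves the theorem. ∎

### 2.2 Pruning the fixed points

Start from the configuration of $(\tau,\tau^{-1})$, and call a polygon of size 1 a *leaf*. Gluing a leaf deletes it together with its partner. This closes a cycle exactly when the partner is also a leaf. We glue leaves until none remains, and then apply Theorem 1.

Removing leaves by means of independent lifetimes is the method of Janson and Luczak [12]. For normal limits in the configuration model under assumptions on the degrees, see [2, 11, 15]. Here we need estimates that are uniform in the degrees, and we obtain them by keeping the two colors balanced.

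Give every letter an independent uniform mark in $(0,1)$. For a color $\chi$, let $D_i^\chi(y)$ be the number of marks smaller than $y$ in the $i$-th polygon of that color. Set
$$H^\chi(y)=\sum_iD_i^\chi(y)\mathbf 1_{D_i^\chi(y)\ge2},\qquad R^\chi(y)=\sum_i(D_i^\chi(y)-2)^+ .$$
Their means are $\bar H(y)$ and $r(y)$.

Two levels $p_t$ (black) and $q_t$ (white) start from 1. If $H^\bullet(p_t)\ge H^\circ(q_t)$, the *target* color is black and $\log p_t$ decreases at unit speed. Otherwise the target is white and $\log q_t$ does so. The levels depend only on the marks, and are defined for all $t\ge0$. Since $H^\chi$ jumps by 1 or 2,
$$p_tq_t=e^{-t},\qquad|H^\bullet(p_t)-H^\circ(q_t)|\le2.\tag{2.6}$$

A letter in a polygon of size at least 2 is *hit* when the level of its color reaches its mark. Each leaf of the target color is hit at rate 1, using independent Poisson clocks. A letter that is hit is glued to a leaf of the other color. Pruning stops when there are no more leaves.

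Until then, $H^\bullet(p_t)$ and $H^\circ(q_t)$ count the letters outside leaves. The two colors have equally many letters, so the target color has no more leaves than the other, and the required leaf exists. Given the past hits, all letters of the target color are hit at the same rate. Each revealed partner is therefore uniform, as it should be.

We index time by $y=e^{-t/2}$, which decreases from 1, and let $\zeta$ be its value when pruning stops. We write $j(y)$ for the number of remaining pairs, $\ell=\ell^\bullet+\ell^\circ$ for the number of leaves, and $T(y)$ for the number of closed cycles. These are constant for $y\le\zeta$. For all $y$, put
$$R(y)=R^\bullet(p_t)+R^\circ(q_t),\qquad\widetilde R(y)=R(y)-2r(y).$$
The sum of $\text{size}-2$ over all polygons increases by 2 when two leaves are glued, and is otherwise unchanged. Also, $y$ lies between $p_t$ and $q_t$. Hence, for $y\ge\zeta$,
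$$T(y)=\Lambda(1)+\tfrac12\big(R(y)-\ell(y)\big),\qquad\min_\chi H^\chi(y)\le j(y)\le\max_\chi H^\chi(y)+\ell(y).\tag{2.7}$$

We use the following inequalities for self-bounding functions [14, 3]. Let $Z\ge0$ be a function of independent variables, and let $Z_h$ be its infimum over the $h$-th variable. If $Z-Z_h\le1$ and $\sum_h(Z-Z_h)\le aZ$ with $a\ge1$, then
$$\operatorname{Var}Z\le a\,\mathbb EZ,\qquad\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-\frac{t^2}{2a(\mathbb EZ+t)}\Big).\tag{2.8}$$
These hypotheses hold for $H^\chi(y)/2$ with $a=2$, and for $R^\chi(z)-R^\chi(y)$, $0\le y\le z$, with $a=3$. In both cases the infimum amounts to deleting the letter. In the second case, a polygon contributes $D(z)\mathbf 1_{D(z)\ge3}-D(y)\mathbf 1_{D(y)\ge3}$ to the sum of the decrements.

**Lemma 8.** *For all $y\in(0,1]$,*
$$\mathbb E\,|R(y)-R^\bullet(y)-R^\circ(y)|\le C(1+r(y))^{4/9}.$$
*In particular, $\mathbb E|\widetilde R(y)|\le C\sqrt{1+r(y)}$.*

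*Proof.* Call the difference $\Delta$, and write $\bar H=\bar H(y)$ and $r=r(y)\le\bar H$. By (2.6), $|\Delta|\le2H^\bullet(y)+2H^\circ(y)+2$, so $\|\Delta\|_2\le C(1+\bar H)$. We may thus assume that $\bar H$ is large. Put $\epsilon=\bar H^{-1/3}$.

If $q_t>ye^\epsilon$, then $p_t<y$, and so $H^\circ(ye^\epsilon)\le H^\bullet(y)+2$. By (1.3), the mean of $H^\circ(ye^\epsilon)$ lies between $\bar H+\bar H^{2/3}$ and $C\bar H$. By (2.8), this event has probability at most $C\exp(-c\bar H^{1/3})$. The same holds with the colors exchanged. By Cauchy–Schwarz, these two events contribute $O(1)$ to $\mathbb E|\Delta|$.

Outside them, $p_t$ and $q_t$ lie in $I=[ye^{-\epsilon},ye^\epsilon]\cap(0,1]$. Since $p_tq_t=y^2$, Fact 5 gives
$$|r(p_t)+r(q_t)-2r(y)|\le C\epsilon^2r\le Cr^{1/3}.$$
The increase $\kappa$ of the function $r$ over $I$ is at most $C\epsilon r\le Cr^{2/3}$. Cut $I$ into $k=\lceil(1+\kappa)^{1/3}\rceil$ intervals over which it increases equally. Monotonicity of $R^\chi$ and the variance bound in (2.8) give
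$$\mathbb E\sup_{z\in I}\big|(R^\chi-r)(z)-(R^\chi-r)(y)\big|\le C\big(\kappa/k+\sqrt{k\kappa}\big)\le C(1+\kappa)^{2/3}.$$
This proves the first bound. The second follows from $\operatorname{Var}R^\chi(y)\le3r(y)$. ∎

In the filtration where all marks are known from the start, $T$ is a counting process with intensity $\min(\ell^\bullet,\ell^\circ)$ in the time $t$. Define the martingale
$$N=\int_0^te^s\big(dT_s-\min(\ell_s^\bullet,\ell_s^\circ)\,ds\big),\qquad\langle N\rangle(y)=\int_y^1\frac{2\min(\ell^\bullet(z),\ell^\circ(z))}{z^5}\,dz.$$
By (2.6), $0\le\ell-2\min(\ell^\bullet,\ell^\circ)\le2$. Set
$$W(y)=\int_y^1\frac{\widetilde R(z)}{z^3}\,dz+N(y),\qquad\lambda(y)=\bar\ell(y)+\widetilde R(y)-2y^2W(y).$$

**Lemma 9.** *For $y\ge\zeta$,*
$$0\le\ell(y)-\lambda(y)\le2,\qquad|T(y)-\Lambda(1-y)-y^2W(y)|\le1.\tag{2.9}$$
*For $y\le\zeta$, we have $\lambda(y)\le0$. For all $y\in(0,1]$,*
$$\mathbb E|y^2W(y)|+\mathbb E|\lambda(y)-\bar\ell(y)|+\mathbb E|\ell(y)-\bar\ell(y)^+|\le C\sqrt{\Theta(y)}.\tag{2.10}$$

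*Proof.* Integration by parts, (1.2) and the identity $\ell(1)-R(1)=-2\phi(1)$ give
$$e^t\lambda=\ell(1)+\int_0^te^s\,dR_s-2N.$$
During pruning, $d\ell=dR-2\,dT$ by (2.7). Hence
$$e^t(\ell-\lambda)=\int_0^te^s\big(\ell_s-2\min(\ell_s^\bullet,\ell_s^\circ)\big)\,ds\in[0,2e^t].$$
This is the first part of (2.9). The second part follows from (2.7) and (1.2). After pruning, $N$ is constant and $R$ can only decrease, so $\lambda$ stays nonpositive. In particular, $|\ell-\lambda^+|\le2$ at all times.

Lemma 8 and (1.3) give $y^2\int_y^1\mathbb E|\widetilde R(z)|z^{-3}dz\le C\sqrt{1+r(y)}$. Let $\kappa=\sup_y\mathbb E\ell(y)/\Theta(y)$, which is finite. By (1.4),
$$y^4\,\mathbb EN(y)^2\le\kappa\int_y^1y^4z^{-5}\Theta(z)\,dz\le7\kappa\,\Theta(y).$$
Thus the left side of (2.10) is at most $C(1+\sqrt\kappa)\sqrt{\Theta(y)}$. This in turn implies $\kappa\le C(1+\sqrt\kappa)$, so $\kappa\le C$. ∎

### 2.3 Proof of Theorem 2: Gaussian fluctuations

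By passing to subsequences, we may assume that $x$ is bounded or tends to infinity. We interrupt the pruning at
$$y_1=\max(\zeta,y_*)\ \text{ in the first case},\qquad y_1=\zeta\ \text{ in the second},$$
and complete the matching uniformly. When $m\to\infty$, we shall prove that
$$\ell(y_1)=O_P(1),\qquad\log j(y_1)=\log m+O_P(1),\qquad\log(1+R(y_1))=\log(1+x)+O_P(1),\tag{2.11}$$
and that, for every real $\gamma$,
$$\mathbb E\exp\Big(i\gamma\,\frac{T(y_1)-\Lambda(\xi)}{\sqrt v}\Big)=\exp\Big(-\frac{\gamma^2}{2v}\big(\Lambda(\xi)-\Lambda(\xi^2)\big)\Big)+o(1).\tag{2.12}$$

These two statements imply part 1. Indeed, the remaining polygons are monochromatic, so Theorem 1 applies to them conditionally on the pruning. The resulting sum $S$ has independent terms bounded by 2. By (1.1) and (2.11), the conditional characteristic function of $(X-T(y_1)-\log m)/\sqrt v$ is therefore
$$\exp\Big(-\frac{\gamma^2}{2v}\log\frac{m^2}{1+x}\Big)+o_P(1).$$
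Combining this with (2.12) gives the limit $e^{-\gamma^2/2}$.

**The case of bounded $x$.** Here constants may depend on the bound for $x$. By Fact 5, $\Theta(y_*)$ is bounded. So (2.10) gives $\ell(y_1)=\ell(y_*)=O_P(1)$.

Let $A\ge2$. If $Ay_*\le1$, then Fact 5 gives $\bar\ell(Ay_*)\ge A^2$ and $\Theta(Ay_*)\le C\bar\ell(Ay_*)$. By (2.10),
$$\mathbb P(\zeta\ge Ay_*)=\mathbb P(\ell(Ay_*)=0)\le C/A.$$
In all cases, then, $y_*\le y_1\le\min(1,Ay_*)$ with probability at least $1-C/A$. Monotonicity, (1.3), Lemma 8 and (2.7) now give
$$R(y_1)=O_P(1),\qquad T(y_1)=\Lambda(1)+O_P(1),\qquad j(y_1)/m=O_P(1).\tag{2.13}$$

If $m$ is bounded, then so is $x$, by (1.5). Since $0\le X-T(y_1)\le j(y_1)$ and $\Lambda(1)=2K-M$, this proves part 2. A tight integer-valued sequence has no affine normalization with a Gaussian limit, which gives the necessity of $m\to\infty$.

If $m\to\infty$, then $\bar H(y_*)\ge m-1/2$. By (2.7) and (2.8), $j(y_1)\ge m/2$ with probability tending to 1. This proves (2.11). Both sides of (2.12) tend to 1, by (2.13) and (1.5).

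**The case $x\to\infty$: the end of the pruning.** Fix $A\ge1$, and put
$$y_-=\rho(1-A/\sqrt x),\qquad y_+=\min\big(1,\rho(1+A/\sqrt x)\big),\qquad I=[y_-,y_+].$$
For large $x$, Fact 5 gives $\Theta\le Cx$ and $|\bar\ell|\le CA\sqrt x$ on $I$. It also gives $\bar\ell(y_-)\le-cA\sqrt x$, and $\bar\ell(y_+)\ge2A\sqrt x$ unless $y_+=1$. By Lemma 9, $\lambda(y)>0$ implies $\zeta<y$, and $\lambda(y)<-2$ implies $\zeta>y$. Hence (2.10) yields $\mathbb P(\zeta\notin I)\le C/A$.

The interval $I$ has logarithmic length $O(A/\sqrt x)$. On it we have $|\Lambda(1-y)-\Lambda(\xi)|\le CA^2$, $\mathbb E|\widetilde R|\le C\sqrt x$ and $\mathbb E\ell\le CA\sqrt x$. Doob's inequality then gives
$$\mathbb E\sup_{y\in I}\rho^2|W(y)-W(\rho)|\le CA.$$
Moreover, $\rho^2W(\rho)=O_P(\sqrt x)$ and $\zeta/\rho-1=O_P(x^{-1/2})$. So (2.9) gives
$$T(\zeta)=\Lambda(\xi)+\rho^2W(\rho)+O_P(1).\tag{2.14}$$

By (2.7), $R(\zeta)=2x+O_P(\sqrt x)$. By (2.7), (2.8) and (1.3), $j(\zeta)$ is within a constant factor of $\bar H(\rho)=M\rho^2$ with probability tending to 1. Finally, (1.4) gives $\rho\le y_*\le\rho(1+\frac1{2x})$, so $M\rho^2\sim m$. This proves (2.11).

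**The case $x\to\infty$: the variance.** Let $\pi(dz)=\rho^2z^{-3}dz$ on $[\rho,1]$. For $0\le a<2$,
$$\int(z/\rho)^a\,\pi(dz)\le C_a\,\xi,\tag{2.15}$$
where $C_a$ depends only on $a$. Define
$$Z_i^\chi=\int(D_i^\chi(z)-2)^+\,\pi(dz),\qquad V_1=\int_\rho^1\Big(\frac\rho z\Big)^4\bar\ell(z)\,\frac{dz}z,\qquad V_2=\sum_{i,\chi}\operatorname{Var}Z_i^\chi.$$
We claim that
$$V_1+V_2=\Lambda(\xi)-\Lambda(\xi^2).\tag{2.16}$$

Write $u=\rho/z$ and $\bar u=1-u$. As $z$ decreases, $D_i(z)$ is a pure death process with rate 1 per letter in the time $\log(1/z)$. Given $D_i(z)=k\ge1$, the part of $Z_i$ coming from $[\rho,z]$ has expectation
$$\bar u^k-1+ku-(k-1)u^2,$$
by (1.2) applied to a single $k$-cycle. The Doob martingale of $Z_i$ therefore jumps by $-u(\bar u-\bar u^{k-1})$ at a transition from $k\ge2$ to $k-1$, and has no other jumps. Hence
$$\operatorname{Var}Z_i=\int_\rho^1u^2\,\mathbb E\big[D_i(\bar u-\bar u^{D_i-1})^2;\,D_i\ge2\big]\frac{dz}z,\qquad D_i=D_i(z).$$
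Since $\bar\ell(z)=2\sum_i\mathbb P(D_i=1)-2Mz(1-z)$, adding $V_1$ supplies the missing terms $D_i=1$:
$$V_1+V_2=2\int_\rho^1u^2\Big(\sum_i\mathbb E\big[D_i(\bar u-\bar u^{D_i-1})^2\big]-Mz(1-z)u^2\Big)\frac{dz}z .$$
Put $G(s)=\sum_id_is^{d_i-1}=Ms+\Lambda'(s)/2$. Then $\sum_i\mathbb E[D_iw^{D_i-1}]=zG(1-z+zw)$ and $G(\xi)=M\xi$. With $s=1-2\rho+\rho u$, the large parenthesis equals
$$z\big(M\bar u^2-2M\xi\bar u+G(s)-M(1-z)u^2\big)=z\big(G(s)-Ms\big)=\tfrac z2\Lambda'(s).$$
As $z$ goes from $\rho$ to 1, $s$ goes from $\xi$ to $\xi^2$, and $u^2dz=-ds$. This proves (2.16).

By (1.4), $V_1\ge2x\int_1^{1+\xi}(w-1)w^{-5}dw\ge\xi^2x/32$. Thus
$$\xi\sqrt x\le C\sqrt v.\tag{2.17}$$

**The case $x\to\infty$: normality.** By Lemma 8, (1.3) and (2.15),
$$\rho^2W(\rho)=\sum_{i,\chi}(Z_i^\chi-\mathbb EZ_i^\chi)+\rho^2N(\rho)+\mathcal E,\qquad\mathbb E|\mathcal E|\le C\xi x^{4/9}=o(\sqrt v).\tag{2.18}$$
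Pass to a subsequence along which $V_1/v$ and $V_2/v$ converge.

The martingale $\rho^2N$ has jumps at most 1 on $[\rho,1]$. By (2.10), (1.4) and (2.17),
$$\mathbb E\,|\rho^4\langle N\rangle(\rho)-V_1|\le C\xi\sqrt x=o(v).$$
The martingale central limit theorem [10, Chapter VIII] states that martingales starting at 0, with jumps uniformly tending to 0 and terminal predictable variation tending in probability to a constant $a$, have terminal values tending in law to $\mathcal N(0,a)$. Applied conditionally on the marks, it gives
$$\mathbb E\big[e^{i\gamma\rho^2N(\rho)/\sqrt v}\,\big|\,\text{marks}\big]=e^{-\gamma^2V_1/(2v)}+o_P(1).\tag{2.19}$$

The sum in (2.18) depends only on the marks, and its terms are independent. Consider first the polygons with $d_i\rho>x^{1/8}$. Each contributes at least $x^{1/8}-2$ to $r(\rho)=x$, so there are $O(x^{7/8})$ of them. For these, write $(D-2)^+=D-\min(D,2)$. The second term contributes total variance $O(\xi^2x^{7/8})=o(v)$, and may be dropped. The first splits into independent contributions of the letters, each bounded by 1.

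For the other polygons, we use the following bound for a binomial variable $D$ with parameters $d,z$:
$$\mathbb E\big[((D-2)^+)^3\big]\le C(1+dz)^3\,\mathbb P(D\ge3)\le C(1+dz)^2\,\mathbb E(D-2)^+ .$$
The first inequality holds because, given $D\ge3$, the variable $D-3$ is stochastically dominated by $D$. The second holds because $\mathbb E(D-2)^+\ge\max(\mathbb P(D\ge3),dz-2)$. Minkowski's inequality, (1.3) and (2.15) then give
$$\Big(\sum_{\chi,\ d_i\rho\le x^{1/8}}\mathbb E(Z_i^\chi)^3\Big)^{1/3}\le Cx^{5/12}\int(z/\rho)^{5/3}\,\pi(dz)\le C\xi x^{5/12}=o(\sqrt v).$$

Lyapunov's theorem now shows that the sum in (2.18), divided by $\sqrt v$, has characteristic function $e^{-\gamma^2V_2/(2v)}+o(1)$. Together with (2.14), (2.16) and (2.19), this proves (2.12) and completes the proof of Theorem 2. ∎

### 2.4 Proof of Theorem 3: discrete limits

**The behavior of $m$.** We have
$$\bar H(y)=\sum_id_iy\big(1-(1-y)^{d_i-1}\big)\ge c\sum_i\min\big(d_iy,\ d_i(d_i-1)y^2\big),$$
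and $\bar H(y_*)\le m$. If $m$ is bounded along a subsequence, it follows that $d_1y_*$ is bounded, and then that $\nu m=\sum_id_i(d_i-1)y_*^2$ is bounded. Since $m\ge1/2$, this proves the first assertion.

Under the other hypotheses, choose $n_M\to\infty$ slowly enough that
$$\frac1M\sum_{i>n_M}d_i(d_i-1)\to\theta.$$
Call the polygons of index $i>n_M$ *small*. Their sizes are uniformly $o(\sqrt M)$. For fixed $u>0$, (1.2) gives
$$\bar\ell(u/\sqrt M)\to2u^2\Big(1-\theta-\sum_ic_i\,\frac{1-e^{-c_iu}}u\Big).$$
If $\theta\ge1$, the limit is nonpositive for every $u$, so $m\to\infty$. If $\theta<1$, it exceeds 1 for large $u$ by dominated convergence, so $m$ is bounded by (1.4). We now assume $\theta<1$.

**Reduction to the core.** Let $G$ be the ribbon graph of the matching. Euler's formula gives
$$X=2K-M+2\delta(G).$$
Deleting leaves and suppressing vertices of degree 2 do not change $\delta$. The *core* of $G$, which remains after all leaves are pruned, has at most $j(y_1)$ edges. By (2.13), this number is tight.

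Fix a graph with degrees $k_w$ at its vertices $w$, and require each $w$ to have its index in some set $I_w$. The expected number of its copies in $G$ is at most
$$(1+o(1))\prod_w\ \sum_{i\in I_w}\frac{d_i(d_i-1)\cdots(d_i-k_w+1)}{M^{k_w/2}}.\tag{2.20}$$
A factor is bounded if $k_w\ge2$, or if $I_w$ is a fixed finite set. It tends to 0 if $w$ is small and $k_w\ge3$. If $k_w\ge2$ and $I_w=(n,n_M]$, its upper limit is at most $c_1^{k_w-2}\sum_{i>n}c_i^2$.

Fix $n$ and $k$, and call the polygons of index at most $n$ *hubs*. Let $G_{n,k}$ consist of the hubs and of the following subgraphs with at most $k$ edges:

- the paths between hubs, possibly closed, whose interior vertices are small;
- the cycles all of whose vertices are small.

The core is contained in $G_{n,k}$ if it has at most $k$ edges, avoids the indices in $(n,n_M]$, and has no small vertex of degree at least 3. Tightness and (2.20) therefore give
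$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \limsup_{M\to\infty}\ \mathbb P\big(\delta(G_{n,k})\ne\delta(G)\big)=0.\tag{2.21}$$

**Poisson counts.** If two distinct paths or cycles of the above kinds share a small vertex, their union has a small vertex of degree at least 3. By (2.20), such overlaps contribute $o(1)$ to every joint factorial moment of their numbers.

In a family without overlaps, each small vertex contributes a factor tending to $\theta$, and each path end at a hub of index $i$ contributes a factor tending to $c_i$. The joint factorial moments thus converge to those of independent Poisson variables, with the following means:

- $c_ic_{i'}\theta^a$ for paths with $a$ interior vertices between two distinct hubs of indices $i,i'$, where $a$ is even for different colors and odd for equal colors;
- $c_i^2\theta^a/2$, with $a$ odd, for closed paths at a hub of index $i$;
- $\theta^{2a}/(2a)$ for cycles with $2a$ small vertices.

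With probability tending to 1, these paths and cycles meet only at hubs. Their cyclic orders at the hubs are uniform and independent, because the law of the matching is invariant under permutations of the letters of any polygon. Each cycle of small vertices contributes 1 to $\delta$.

Summing over $a$ gives the means that define $\Gamma$ and $P$. So the limits in law of $\delta(G_{n,k})$ can be realized as truncations of $P+\delta(\Gamma)$, which increase to it as $n,k\to\infty$. By (2.21), $\delta(G)$ converges in law to $P+\delta(\Gamma)$. This limit is finite by Theorem 2, part 2. ∎

### 2.5 Proof of Corollary 4: comparison with a uniform permutation

Write $f=\mathrm{fix}(\tau)$ and $\mathrm{ex}=\mathrm{ex}(\tau)$. For $d\ge3$ and $s\in[0,1]$, we have $(d-2)s^2\le ds^2-2s^d\le3(d-2)s^2$. Hence
$$2fs-(f+3\,\mathrm{ex})s^2\le\Lambda(s)\le2fs-(f+\mathrm{ex})s^2,\qquad x=\Lambda(\xi)+\mathrm{ex}-f.\tag{2.22}$$
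By Theorem 2 and convergence of types, the stated convergence is equivalent to
$$m\to\infty,\qquad\mu=\log M+o(\sqrt{\log M}),\qquad v\sim\log M.\tag{2.23}$$
It suffices to consider two kinds of subsequences.

If $\mathrm{ex}>4f$, then (2.22) gives $\xi\le2/5$, $\Lambda(\xi)\asymp f^2/\mathrm{ex}$ and $x\asymp\mathrm{ex}$. In particular $m\asymp M$. Since $0\le\Lambda(\xi^2)\le\Lambda(\xi)$, (2.23) is equivalent to the two conditions of the corollary.

If $\mathrm{ex}\le4f$, those two conditions cannot both hold, and we check that (2.23) also fails. Suppose that it holds. By (2.22), $f/13\le\Lambda(\xi)\le\mu$, so $f$ and $x$ are $O(\log M)$. By (1.4), $\bar\ell(y)\le2fy^2$, so $m\ge M/(2f+1)$. Then $v\ge(2-o(1))\log M$, a contradiction. ∎
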